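\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal E}
\newcommand{\Bd}{\mathcal B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Truncation of strictly damped port-Hamiltonian systems with a fixed Hamiltonian: the sharp error exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurate the truncation of a linear port-Hamiltonian system can be, in the worst case, when the reduced model inherits the given Hamiltonian. Let $n$ be the order of the system, $r$ the reduced order, and $\sigma_{k+1}$ a Hankel singular value, where $2\le k\le r<n$. If the dissipation matrix is positive definite, then structure-preserving generalized balancing can achieve an error bound of order $\sigma_{k+1}^{\theta}$, with an explicit rational exponent $\theta(n,k,r)<1$. The constant is polynomial in $n$ and in a damping condition number. We construct single-input systems on which no such truncation achieves a larger exponent, even for the true error. For $r=k$ the exponent is $1/(n-k+1)$. If $r\le 2k-2$, the same exponent is sharp for the true error over all asymptotically stable port-Hamiltonian systems. We also show that the error bounds of continuous-time extended balancing with symmetric Gramians are already available from generalized Gramians.
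\end{abstract}

\noindent{\bf Keywords:} port-Hamiltonian systems, model reduction, generalized Gramians, extended Gramians, lower bound.

\section{Introduction}

Balanced truncation \cite{MOORE} reduces a stable linear system of order $n$ to order $k$ with an error of at most $2(\sigma_{k+1}+\dots+\sigma_n)$, where the $\sigma_j$ are the Hankel singular values. No stable model of order $k$ has an error below $\sigma_{k+1}$ \cite{GLO}. Thus the unstructured error is linear in $\sigma_{k+1}$. Generalized Gramians \cite{HP,DULL} and extended Gramians \cite{SAND,SF} keep a bound of the same form, and they offer free parameters with which structure can be imposed.

Borja, Scherpen and Fujimoto \cite{BSF} use this freedom for continuous-time linear time-invariant (CTLTI) port-Hamiltonian (PH) systems. They ask for Gramians whose balancing transformation also makes the Hamiltonian matrix block diagonal, so that the truncated system is PH and inherits the energy function. They give sufficient conditions for this and tune the Gramians in examples. This leaves open how small the error bound can become when all the parameters are chosen optimally.

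Other work indicates that the Hamiltonian matters. It is used as one of the two Gramians in \cite{F08,KS}. Breiten, Morandin and Schulze \cite{BMS} obtain a priori bounds in terms of characteristic values that depend on the Hamiltonian. They reduce these bounds by passing to an extremal storage function, as do Breiten and Unger \cite{BU}. Projection onto the dominant eigenspaces of both Gramians goes back to Penzl \cite{PEN}, and a square-integral error bound for dominant subspace projection is given in \cite{SHI}. We know of no earlier result that gives the best rate attainable with a prescribed Hamiltonian in terms of the Hankel singular values.

Here we find this rate. For integers $2\le k\le r<n$, define
\begin{equation}\label{theta}
\theta=\theta(n,k,r):=\max\Big\{\frac pq:\ p,q\in\{1,2,\dots\},\ \ p(n-1)-q(r-k+1)\le k-2\Big\}.
\end{equation}
Our contributions are the following.
\begin{itemize}
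\item The symmetric extended Gramians used for model reduction in \cite{BSF} are rescaled generalized Gramians. They yield no additional reduced model and no smaller bound.
\item There are strictly damped single-input PH systems, with $\sigma_{k+1}$ arbitrarily small, for which every Hamiltonian-preserving truncation to order $r$ has an error of at least a constant times $\sigma_{k+1}^{\theta}$.
\item For every PH system with a positive definite dissipation matrix, the problem posed in \cite{BSF} has solutions with an error bound of order $\sigma_{k+1}^{\theta}$. The constant is polynomial in $n$ and in a damping condition number.
\item Assuming only asymptotic stability, two successive truncations achieve the exponent $1/\lceil (n-k+1)/(r-k+1)\rceil$ for the true error. This equals $\theta$ if $r\le 2k-2$, and it always exceeds $\theta/2$.
\end{itemize}

Section \ref{sec:pre} sets up the problem, and Section \ref{sec:ext} deals with extended Gramians. The lower bound and the two upper bounds are proved in Section \ref{sec:main}. Section \ref{sec:ex} contains examples, among them an RLC circuit with an exponentially large gap between structured and unstructured reduction. Section \ref{sec:cr} lists what remains open.

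{\bf Notation:} $|x|$ is the Euclidean norm and $\|A\|$ the spectral norm. For a rational matrix $G$, $\|G\|_\infty$ is the supremum of $\|G(s)\|$ over $\Re s>0$. The first unit vector is $e_1$. If $\Pi$ is an orthogonal projector, then $\Pi^\perp:=I-\Pi$. For symmetric matrices, ``$X\le Y$ on $\Z$'' means that $x^\top Xx\le x^\top Yx$ for all $x$ in the subspace $\Z$.

\section{Preliminaries}\label{sec:pre}

Let $(A,B,C)$ be an asymptotically stable real system with transfer function $G$. Its generalized Gramians are the positive semi-definite solutions of
\begin{equation}\label{lyap}
A\breve P+\breve PA^\top+BB^\top\le0,\qquad A^\top Q+QA+C^\top C\le 0 .
\end{equation}
They dominate the standard Gramians $P_0,Q_0$, which give equality. The Hankel singular values $\sigma_1\ge\dots\ge\sigma_n$ are the square roots of the eigenvalues of $P_0Q_0$. We use two classical facts.
\begin{itemize}
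\item[(F1)] Suppose that a diagonal matrix $\Lambda>0$ satisfies both inequalities \eqref{lyap} strictly. Then deleting any set of states causes an error of at most twice the sum of the corresponding entries of $\Lambda$ \cite[Ch.~4]{DULL}.
\item[(F2)] The Hankel norm is at most the $\mathcal H_\infty$ norm \cite{GLO}. Hence $\sigma_j(G)\le\sigma_j(G')+\|G-G'\|_\infty$ for stable $G,G'$.
\end{itemize}

\subsection{Hamiltonian-preserving truncation}

We consider asymptotically stable PH systems
\begin{equation}\label{ph}
\dot x=(J-R)Hx+Bu,\qquad y=B^\top Hx,
\end{equation}
with $x\in\mathbb R^n$, $J=-J^\top$, $R=R^\top\ge0$, $H=H^\top>0$ and $B\ne0$. The number of inputs is arbitrary. We call the system \emph{strictly damped} if $R>0$. Its damping condition number is then
\[
\kappa:=\frac{\|H^{1/2}(J-R)H^{1/2}\|}{\lambda_{\min}(H^{1/2}RH^{1/2})}\ge1 .
\]
The problem in \cite[Sec.~4.1]{BSF} is to find a balancing transformation $W=[W_1\ W_2]$, where $W_1$ has $r$ columns, such that
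\begin{equation}\label{H12}
\bar H_{12}:=W_1^\top HW_2=0 .
\end{equation}

Taking $H^{1/2}x$ as the state, we assume for PH systems that $H=I$, $A=J-R$ and $C=B^\top$. Under \eqref{H12}, the first $r$ rows of $W^{-1}$ are $(W_1^\top W_1)^{-1}W_1^\top$. With $V=W_1(W_1^\top W_1)^{-1/2}$, the reduced transfer function is therefore
\begin{equation}\label{GV}
G_V(s)=B^\top V(sI-V^\top AV)^{-1}V^\top B,\qquad V^\top V=I .
\end{equation}
We call every model \eqref{GV} a \emph{Hamiltonian-preserving truncation}, whether or not it comes from Gramians. This class is closed under repeated truncation. It also contains the effort-constraint models of \cite{PS} and the interpolatory models of \cite{GPBS}; see \cite[Sec.~2]{BMS}.

\textbf{Problem formulation.} Compare the following two numbers with $\sigma_{k+1}$.
\begin{itemize}
\item The \emph{best error} $\E_r$ is the infimum of $\|G-G_V\|_\infty$ over all $V$ with at most $r$ orthonormal columns. We include the empty matrix, for which $G_V=0$.
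\item The \emph{best bound} $\Bd_r$ is the infimum of $2\sum_{j>r}\tilde\sigma_j$ over all pairs of positive definite generalized Gramians that some $W$ satisfying \eqref{H12} balances to $\diag(\tilde\sigma_1,\dots,\tilde\sigma_n)$, with $\tilde\sigma_1\ge\dots\ge\tilde\sigma_n$.
\end{itemize}

\begin{lemma}\label{lem:bt}
Let $R>0$, and let the generalized Gramians $\breve P,Q$ both leave a subspace $\Z$ invariant. If $V$ is an orthonormal basis of $\Z^\perp$, then $\|G-G_V\|_\infty$ is at most twice the sum of the square roots of the eigenvalues of $\breve PQ|_{\Z}$. In particular, $\E_r\le\Bd_r$.
\end{lemma}
\begin{proof}
Adding $\xi I$, with $\xi>0$, to both Gramians makes \eqref{lyap} strict. Balance the blocks on $\Z^\perp$ and $\Z$ separately, apply (F1), and let $\xi\to0$. Every pair in the definition of $\Bd_r$ leaves the range of $W_2$ invariant, which gives the last claim.
\end{proof}

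\subsection{The exponent}

Throughout, we write
\[
h:=r-k+1,\qquad \nu:=\Big\lceil\frac{n-k+1}{h}\Big\rceil .
\]
A pair $(p,q)$ is \emph{admissible} if it satisfies the constraints in \eqref{theta}.

\begin{lemma}\label{lem:ar}
Let $2\le k\le r<n$.
\begin{itemize}
\item[(i)] The maximum in \eqref{theta} is attained, and $\frac h{n-1}\le\theta\le\frac h{n-k+1}<1$.
\item[(ii)] $1/\nu\le\theta<2/\nu$. If $r\le2k-2$, then $\theta=1/\nu$.
\item[(iii)] There are integers $d_j\ge0$ and $n_j\ge1$, indexed by the residues $j$ modulo $k-1$, such that
\[
\sum_jd_j=h,\qquad\sum_jn_j=n-1,\qquad d_j\le\theta n_j,\qquad n_{-j}=n_j .
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) The pair $(h,n-1)$ is admissible. Every admissible pair satisfies $p/q\le h/(n-1)+(k-2)/(q(n-1))$, so the maximum is attained. It also satisfies
\begin{equation}\label{adm}
qh\ge(p-1)(n-1)+(n-k+1)\ge p(n-k+1).
\end{equation}
Since $h\le n-k$, the upper bounds follow.

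(ii) The pair $(1,\nu)$ is admissible, and $\nu<2(n-k+1)/h\le2/\theta$. Next, $(\nu-1)h\le n-k$. If $r\le2k-2$, then $h\le k-1$ and so $\nu h\le n-1$. In that case \eqref{adm} gives $qh>(p\nu-1)h$, that is, $q\ge p\nu$.

(iii) Write $\theta=p/q$ in lowest terms. This pair is admissible because $k-2\ge0$. Choose integers $0\le p'<p$ and $0<q'<q$ with $pq'-p'q=1$. Then
\[
(h,n-1)=N_1(p,q)+N_2(p',q'),\qquad N_1=q'h-p'(n-1),\quad N_2=p(n-1)-qh .
\]
By (i) and admissibility, $0\le N_2\le k-2$. The pair $(p-p',q-q')$ has a ratio larger than $\theta$, so it is not admissible. This says that $N_1+N_2\ge k-1$, and in particular $N_1\ge1$.

Thus $(h,n-1)$ is a sum of at least $k-1$ vectors of two kinds, each with a ratio of at most $\theta$. Among them there are $\lfloor(k-2)/2\rfloor$ disjoint pairs of equal vectors. Assign one such pair to each pair of residues $j\ne-j$. Distribute the remaining vectors over the one or two residues with $j=-j$, giving each at least one. Let $(d_j,n_j)$ be the sum of the vectors assigned to $j$.
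\end{proof}

\section{Extended Gramians as generalized Gramians}\label{sec:ext}

Written as quadratic forms, and for symmetric $S$ and $T$, the extended observability and controllability inequalities of \cite[Sec.~3]{BSF} state that for all $x,v,u$
\begin{align}
-|Cx|^2+2x^\top Q(v-Ax)+2(v-Ax-\alpha x)^\top Sv&\ge0,\label{eo}\\
4|u|^2-2x^\top P(Ax+v+2Bu)+2(\beta x+Ax+v+2Bu)^\top Tv&\ge0.\label{ec}
\end{align}
The error bound of \cite[Thm.~3]{BSF} requires symmetric $S,T>0$ and $\alpha=\beta>0$. It is twice the sum of the discarded entries of the diagonal matrix
\[
\Lambda_{ST}=W_e^\top SW_e=W_e^{-1}T^{-1}W_e^{-\top}.
\]
The usual elimination argument for matrix inequalities, applied to $Q$ and $P$, gives the following.

\begin{proposition}\label{prop:ext}
Let \eqref{eo} and \eqref{ec} hold with symmetric $S,T>0$ and $\alpha=\beta>0$. Then $(\alpha T)^{-1}$ and $\alpha S$ are generalized Gramians, and $\alpha^{-1/2}W_e$ balances them to $\Lambda_{ST}$.
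\end{proposition}
\begin{proof}
With $v=Ax$, inequality \eqref{eo} becomes $|Cx|^2+2\alpha x^\top SAx\le0$. With $v=-Ax-2Bu$ and $u=\frac\alpha2B^\top Tx$, inequality \eqref{ec} becomes
\[
2\alpha x^\top TAx+\alpha^2|B^\top Tx|^2\le0 .
\]
A congruence with $(\alpha T)^{-1}$ turns this into the first inequality in \eqref{lyap}. The last claim follows by substitution.
\end{proof}

\begin{remark}
Admitting extended Gramians therefore does not lower $\Bd_r$, and the ordered entries of $\Lambda_{ST}$ are never below the Hankel singular values. The improvement reported in \cite[Sec.~5.1]{BSF} is an improvement of one pair of generalized Gramians over another.
\end{remark}

\section{Optimal truncation of CTLTI PH systems}\label{sec:main}

\subsection{Lower bound}

The eigenvalues of an orthogonal compression of a matrix lie in its numerical range; see \cite{EMB} for the role of this classical fact in model reduction. We apply it to the zeros of the reduced model. The systems below are very close to a system of order $k$ whose zeros lie just outside the permitted region.

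Let $K(z)=\sum_l\rho_l/(z-\zeta_l)$ be a real rational function with $n-1$ distinct poles and nonzero real residues. Then
\[
K(z)=b_2^\top(zI-D)^{-1}b_1,\qquad |b_1|^2=|b_2|^2=\sum_l|\rho_l|,
\]
where $D$ is real, block diagonal and normal. Indeed, a real pole $\zeta$ with residue $\rho$ contributes the block $\zeta$ to $D$ and the entry $\sqrt{|\rho|}$ to $b_1$. A conjugate pair contributes $\left[\begin{smallmatrix}\Re\zeta&\Im\zeta\\-\Im\zeta&\Re\zeta\end{smallmatrix}\right]$ and $(\sqrt{2|\rho|},0)^\top$. The corresponding entries of $b_2$ are those of $b_1$ times the sign of $\rho$. Put
\begin{equation}\label{real}
A_0=\begin{bmatrix}0&-b_2^\top\\ b_1&D\end{bmatrix},\qquad A=A_0-aI,\qquad B=e_1,\qquad H=I,
\end{equation}
where $a>\max\{1,\|A_0\|\}$. We have $\|A_0\|\le\max_l|\zeta_l|+(\sum_l|\rho_l|)^{1/2}$. The system \eqref{real} is PH with $R\ge(a-\|A_0\|)I$, and
\[
G(s)=\frac1{z+K(z)},\qquad z:=s+a .
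\]
This function has degree $n$, so the system is minimal.

\begin{lemma}\label{lem:zero}
Consider \eqref{real}. Let $V$ have at most $r$ orthonormal columns, and put $g=|V^\top e_1|^2$. Then $|G_V(0)|\le g/(a-\|A_0\|)$.

Moreover, let $G_*(s)=\pi_*(z)/\chi_*(z)$ be strictly proper, where $\pi_*,\chi_*$ are real polynomials and $\chi_*$ has its zeros in $\Re z<a$. If $g>0$, there is a monic polynomial $\pi_V$ of degree at most $r-1$, with all zeros in the convex hull of the $\zeta_l$, such that
\begin{equation}\label{zb}
\|G_*-G_V\|_\infty\ge\frac{g\,|\pi_V(z_0)|\,|\chi_*(z_0)|}{(|2a-z_0|+\|A_0\|)^r\,|\chi_*(2a-z_0)|}
\end{equation}
for every zero $z_0$ of $\pi_*$ with $\Re z_0<a$.
\end{lemma}
\begin{proof}
The first claim follows from $\|V^\top A_0V\|\le\|A_0\|$.

For the second, multiply $V$ on the right by an orthogonal matrix so that $V=[v\ V_0]$ with $V_0^\top e_1=0$. Cramer's rule gives $G_V=g\pi_V/\chi_V$, where
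\[
\pi_V(z)=\det(zI-V_0^\top A_0V_0),\qquad\chi_V(z)=\det(zI-V^\top A_0V).
\]
The matrix $V_0^\top A_0V_0$ is an orthogonal compression of the normal matrix $D$. Its eigenvalues therefore lie in the convex hull of the $\zeta_l$.

Write $G_*-G_V=\Delta/(\chi_*\chi_V)$, with $\Delta=\pi_*\chi_V-g\pi_V\chi_*$. The function $\Delta(2a-z)/(\chi_*(z)\chi_V(z))$ is bounded and analytic in $\Re z\ge a$. On the boundary $2a-z=\bar z$, so it has the same modulus there as $G_*-G_V$. The maximum principle at $z=2a-z_0$ gives \eqref{zb}, because $|\Delta(z_0)|=g|\pi_V(z_0)\chi_*(z_0)|$.
\end{proof}

\begin{theorem}[lower bound]\label{th:low}
Let $2\le k\le r<n$ and $\kappa_0>1$. There are constants $c_1,c_2>0$ such that, for every sufficiently small $\eps>0$, some minimal, strictly damped, single-input PH system of order $n$ satisfies
\[
\kappa\le\kappa_0,\qquad c_1\le\|G\|_\infty\le1,\qquad 0<\sigma_{k+1}\le c_2\eps,\qquad \Bd_r\ge\E_r\ge c_1\eps^{\theta}.
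\]
This system is within distance $c_2\eps$ of a strictly damped PH system of order $k$.
\end{theorem}
\begin{proof}
All constants in this proof depend only on $n,k,r,\kappa_0$.

\emph{Construction.} Fix $a\ge6$ with $(a+2)/(a-2)\le\kappa_0$. Take $d_j,n_j$ from Lemma \ref{lem:ar}(iii), and set
\[
\omega_j=e^{2\pi\mathrm ij/(k-1)},\qquad t_j=\eps^{1/n_j},\qquad z_{jl}=\omega_j(1+t_j-lt_j),\quad l=0,\dots,n_j .
\]
For small $\eps$ these points are distinct, $|z_{j0}|=1+t_j\le2$, and $|z_{jl}|\le1$ for $l\ge1$. Define
\[
K(z)=2^{-n}\sum_j\sum_{l=1}^{n_j}\binom{n_j}l\frac{(-1)^{l-1}}{z-z_{jl}},\qquad K_*(z)=2^{-n}\sum_j\frac1{z-z_{j0}} .
\]
Both functions are real, since $n_{-j}=n_j$. For each of them, the absolute values of the residues sum to at most $1$.

Realize $G=1/(z+K)$ as in \eqref{real}. This system has order $n$ and $\|A_0\|\le2$. Hence $\kappa\le\kappa_0$, $\|G\|_\infty\le1/(a-2)$ and $G(0)\ge1/(a+1)$. In the same way, $G_*=1/(z+K_*)$ has a strictly damped PH realization of order $k$, and $\|G_*\|_\infty\le1/(a-3)$.

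\emph{Distance to order $k$.} The formula for the finite differences of $1/z$ gives
\[
K_*(z)-K(z)=2^{-n}\eps\sum_j\frac{n_j!\,\omega_j^{n_j}}{\prod_{l=0}^{n_j}(z-z_{jl})} .
\]
We have $G-G_*=GG_*(K_*-K)$, and $|z-z_{jl}|\ge4$ for $\Re z\ge a$. So (F2) yields
\[
\sigma_{k+1}\le\|G-G_*\|_\infty\le c_2\eps .
\]
By minimality, $\sigma_{k+1}>0$.

\emph{Distance to the truncations.} Let $V$ and $g$ be as in Lemma \ref{lem:zero}. If $g<1/2$, then
\[
|G(0)-G_V(0)|\ge\frac1{a+1}-\frac1{2a-4}>0,
\]
which is more than we need. So let $g\ge1/2$.

Take disjoint discs of a fixed radius $\varrho\le1$ around the points $\omega_j$. The polynomial $\pi_V$ has at most $r-1$ zeros, whereas $\sum_j(d_j+1)=r$. Hence, for some $j$, the disc around $\omega_j$ contains at most $d_j$ zeros, counted with multiplicity. All zeros lie in the closed unit disc, so they are at distance at least $t_j$ from $z_{j0}$. For small $\eps$, those outside the disc around $\omega_j$ are at distance at least $\varrho/2$. Therefore
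\[
|\pi_V(z_{j0})|\ge(\varrho/2)^{r-1}\eps^{d_j/n_j}\ge(\varrho/2)^{r-1}\eps^\theta .
\]
Apply \eqref{zb} with $\pi_*=\prod_i(z-z_{i0})$, $\chi_*=(z+K_*)\pi_*$ and $z_0=z_{j0}$. The number $\chi_*(z_{j0})=2^{-n}\prod_{i\ne j}(z_{j0}-z_{i0})$ is bounded away from zero, and the denominator in \eqref{zb} is bounded. We obtain
\[
\|G-G_V\|_\infty\ge c_3\eps^\theta-c_2\eps,
\]
with $c_3>0$ independent of $V$. Since $\theta<1$, the theorem follows.
\end{proof}

\subsection{Generalized Gramians that attain the exponent}\label{sec:up}

In this subsection $R>0$ and $2\le k\le r<n$. For numbers or symmetric matrices, $X\lesssim Y$ means $X\le(n\kappa)^cY$ with an absolute constant $c$.

A change of time scale affects none of $\kappa$, $\|G\|_\infty$, $\sigma_j$ and $\Bd_r$. Scaling $B$ multiplies the last three by a common factor. Thus we may assume that
\begin{equation}\label{norm}
\lambda_{\min}(R)=1,\qquad\|A\|=\kappa,\qquad\|B\|=1 .
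\end{equation}
Then $\|e^{At}\|\le e^{-t}$, so $P_0,Q_0\le\frac12I$. Fix $\eps$ with $\sigma_{k+1}<\eps<1$, and put
\[
\eta:=\frac1{1+n^2},\qquad\delta:=\frac\eta{48n\kappa}.
\]
We use Lyapunov matrices with a margin, because they survive small relative perturbations. For $0<\gamma\le1$, let
\[
\mathcal C_\gamma=\{X>0:\ AX+XA^\top\le-\gamma X\},\qquad\mathcal O_\gamma=\{Y>0:\ A^\top Y+YA\le-\gamma Y\}.
\]
Both sets contain $I$ and are closed under sums and positive multiples. Inversion maps each onto the other.

\begin{lemma}\label{lem:XY}
There are $X\in\mathcal C_\eta$ and $Y\in\mathcal O_\eta$ such that $BB^\top\lesssim X\le I$, $BB^\top\lesssim Y\le I$, and $Y\le\eps^2X^{-1}$ on a subspace of codimension $k$.
\end{lemma}
\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, so that $\Re\lambda_j\le-1$ and $|\lambda_j|\le\kappa$. For any vector $x$, let $f(t)$ be an entry of $x^\top e^{At}B$. Its Laplace transform lies in the span of the Takenaka--Malmquist functions
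\[
\phi_j(s)=\frac{\sqrt{2|\Re\lambda_j|}}{s-\lambda_j}\prod_{i<j}\frac{s+\bar\lambda_i}{s-\lambda_i},\qquad j=1,\dots,n,
\]
which are orthonormal in $\mathcal H_2$ \cite{HVW}. On the imaginary axis $|\phi_j'|\le(2j-1)|\phi_j|$. Also $|\lim_{s\to\infty}s\phi_j(s)|^2\le2\kappa$. Expanding in this basis, we get
\[
\|tf\|_{\mathcal L_2}\le n^2\|f\|_{\mathcal L_2},\qquad|f(0)|^2\le2n\kappa\|f\|_{\mathcal L_2}^2 .
\]
Put $P_1=\int_0^\infty te^{At}BB^\top e^{A^\top t}\,dt$. By the Cauchy--Schwarz inequality and summation over the entries,
\[
P_1\le n^2P_0,\qquad BB^\top\le2n\kappa P_0 .
\]
Take $X=\eta(P_0+P_1)+\xi I$, with $0<\xi\le1/2$. Then $BB^\top\lesssim X\le P_0+\xi I\le I$. Since $AP_1+P_1A^\top=-P_0$,
\[
AX+XA^\top\le-\eta P_0-2\xi I\le-\eta X .
\]
Construct $Y\le Q_0+\xi I$ in the same way from $A^\top$. For small $\xi$, the $(k+1)$-th largest eigenvalue of $XY$ is at most $\eps^2$, which gives the last claim.
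\end{proof}

We keep these matrices $X$ and $Y$ for the rest of the subsection.

\begin{lemma}\label{lem:pert}
(i) Let $\gamma\in\{\eta,\eta/2\}$ and $M\in\mathcal C_\gamma$. If $(1-\delta)M\le M'\le(1+\delta)M$, then $M'\in\mathcal C_{\gamma/2}$. The same holds with $\mathcal O$ in place of $\mathcal C$.

(ii) Let $M,N>0$, and let $\Pi$ be an orthogonal projector with $\Pi M\Pi\le(\delta/3)^2N$. Then
\[
(1-\delta)(M+N)\le\Pi^\perp M\Pi^\perp+N\le(1+\delta)(M+N).
\]
\end{lemma}
\begin{proof}
(i) Put $\hat A=M^{-1/2}AM^{1/2}$. The matrix $\hat A+\hat A^\top$ is at most $-\gamma I$ and has trace at least $-2n\kappa$. So its Frobenius norm is at most $2n\kappa$. In a complex Schur basis of $\hat A$, the matrices $\hat A$ and $\hat A+\hat A^\top$ have the same strictly upper triangular part. Hence $\|\hat A\|\le\kappa+2n\kappa\le3n\kappa$. Write $M'=M^{1/2}(I+E)M^{1/2}$, with $\|E\|\le\delta$. Then
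\[
\hat A(I+E)+(I+E)\hat A^\top\le(6n\kappa\delta-\gamma)I\le-\tfrac34\gamma I\le-\tfrac\gamma2(I+E).
\]
For $\mathcal O$, replace $A$ by $A^\top$.

(ii) If $x^\top(M+N)x=1$, then $|M^{1/2}x|\le1$ and $|M^{1/2}\Pi x|\le\delta/3$. So $|M^{1/2}\Pi^\perp x|^2$ differs from $|M^{1/2}x|^2$ by at most $2\delta/3+\delta^2/9\le\delta$.
\end{proof}

The next lemma shows that it suffices to make one of the two matrices block diagonal.

\begin{lemma}\label{lem:cert}
Let $\tau>0$, and let $\Z$ be a subspace of dimension $n-r$. Suppose that $X'\in\mathcal C_{\eta/2}$ leaves $\Z$ invariant, that $BB^\top\lesssim X'$, and that $Y\lesssim\tau^2(X')^{-1}$ on $\Z$. Then $\Bd_r\lesssim\tau$.
\end{lemma}
\begin{proof}
The orthogonal projector $\Pi$ onto $\Z$ commutes with $X'$. Hence $\Pi Y\Pi\le(\delta/3)^2\lambda(X')^{-1}$ for some $0<\lambda\lesssim\tau^2$. Since $Y+\lambda(X')^{-1}\in\mathcal O_{\eta/2}$, Lemma \ref{lem:pert} gives
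\[
Y':=\Pi^\perp Y\Pi^\perp+\lambda(X')^{-1}\in\mathcal O_{\eta/4},\qquad Y'\ge Y/2 .
\]
In particular $BB^\top\lesssim Y'$. So there is a number $0<c\lesssim1$ for which $cX'$ and $cY'$ satisfy \eqref{lyap}.

Both matrices are block diagonal with respect to $\Z^\perp\oplus\Z$. Balancing the blocks separately gives a transformation that satisfies \eqref{H12}. The product $X'Y'$ acts as $\lambda I$ on $\Z$, and its eigenvalues on $\Z^\perp$ exceed $\lambda$. Thus the $n-r$ smallest singular values belong to $\Z$, and $\Bd_r\le2(n-r)c\sqrt\lambda$.
\end{proof}

Let $\mu_1^2\ge\dots\ge\mu_n^2$ be the eigenvalues of $X$, where $0<\mu_j\le1$, and let $v_1,\dots,v_n$ be orthonormal eigenvectors. Put $\mu_j=0$ for $j>n$.

We use three choices of the discarded subspace. The first consists of weakly controllable states. The second is a sum of weakly controllable and weakly observable states. The third is an intersection of these two kinds, in the spirit of \cite{PEN}.

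\begin{proposition}\label{prop:win}
Let $k<l\le n$. Then:
\begin{itemize}
\item[(a)] $\Bd_r\lesssim\mu_{r+1}$;
\item[(b)] $\Bd_r\lesssim\max\{\eps,\mu_{l+h}\}/\mu_l$;
\item[(c)] if $i:=l+h-n\ge1$, then $\Bd_r\lesssim\eps\mu_{i+1}/\mu_l$.
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:XY}, there is a subspace $\mathcal N\subset\spn\{v_1,\dots,v_l\}$ of dimension $l-k$ such that
\begin{equation}\label{N}
Y\le(\eps/\mu_l)^2I\quad\text{on }\mathcal N .
\end{equation}
In each case we verify the hypotheses of Lemma \ref{lem:cert}, with $\tau$ equal to the claimed right-hand side.

(a) Take $X'=X$ and $\Z=\spn\{v_{r+1},\dots,v_n\}$, and use $Y\le I$.

(b) The matrix $M=(I+\delta\mu_l^2X^{-1})^{-1}$ belongs to $\mathcal C_\eta$, and $X/2\le M\le I$. Its eigenvalues for $v_1,\dots,v_l$ lie in $[1/(1+\delta),1]$. Replace each of these by $1/(1+\delta)$, and call the result $X'$. By Lemma \ref{lem:pert}(i), $X'\in\mathcal C_{\eta/2}$. Also $BB^\top\lesssim X'\le I$.

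Let $\mathcal T=\spn\{v_j:\ l+h\le j\le n\}$. Then $\dim\mathcal T\le n-r\le\dim\mathcal T+l-k$. Choose $\mathcal N'\subset\mathcal N$ so that $\Z=\mathcal N'\oplus\mathcal T$ has dimension $n-r$. The two summands are orthogonal, and each is invariant under $X'$.

On $\mathcal N'$, \eqref{N} gives $Y\le\tau^2I\le\tau^2(X')^{-1}$. On $\mathcal T$, the eigenvalues of $X'$ are at most $\tau^2/\delta$, so $Y\le I\le(\tau^2/\delta)(X')^{-1}$. Hence $Y\le(2\tau^2/\delta)(X')^{-1}$ on $\Z$.

(c) Here the relation $C=B^\top$ saves one dimension. Choose a unit vector $u$ such that $b=Bu$ has norm one. Then $bb^\top\lesssim X$ and $bb^\top\lesssim Y$.

Let $M$ be $X$ or $Y$, and suppose that $M\le t^2I$ on a subspace $\mathcal S$ of dimension at most $n-1$. We claim that $M\lesssim t^2I$ on a subspace of $b^\perp$ of the same dimension. Write $bb^\top\le c^2M$, with $1\le c\lesssim1$. If $ct\ge1/2$, any subspace will do, because $M\le I$. Otherwise every $x\in\mathcal S$ satisfies $|b^\top x|\le ct|x|\le|x|/2$. Its projection $x'=x-(b^\top x)b$ then satisfies
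\[
|x'|\ge|x|/2,\qquad|M^{1/2}x'|\le(1+c)t|x| .
\]
This proves the claim.

Apply the claim to $X$ on $\spn\{v_{i+1},\dots,v_n\}$ and to $Y$ on $\mathcal N$. The two resulting subspaces of $b^\perp$ intersect in dimension at least
\[
(n-i)+(l-k)-(n-1)=n-r .
\]
So there is a subspace $\Z$ of dimension $n-r$ on which $X\lesssim\mu_{i+1}^2I$ and $Y\lesssim(\eps/\mu_l)^2I$. Note that $i+1\le h+1\le r$, so $\mu_{i+1}>0$.

Let $\Pi$ be the orthogonal projector onto $\Z$. Choose $0<\lambda\lesssim\mu_{i+1}^2$ with $\Pi X\Pi\le(\delta/3)^2\lambda I$, and put $X'=\Pi^\perp X\Pi^\perp+\lambda I$. By Lemma \ref{lem:pert}, $X'\in\mathcal C_{\eta/2}$ and $X'\ge X/2$. Since $X'$ acts as $\lambda I$ on $\Z$, we have $Y\lesssim\tau^2(X')^{-1}$ on $\Z$.
\end{proof}

These estimates cannot all be poor at once, because a suitable product of them telescopes.

\begin{theorem}[matching error bound]\label{th:up}
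There is an absolute constant $c_0$ such that every strictly damped PH system satisfies, for $2\le k\le r<n$,
\[
\E_r\le\Bd_r\le(n\kappa)^{c_0}\,\|G\|_\infty^{1-\theta}\,\sigma_{k+1}^{\theta}.
\]
\end{theorem}
\begin{proof}
Assume \eqref{norm}. Define a positive nonincreasing sequence $(w_l)_{l\ge2}$ by
\[
w_l=1\ \ (2\le l\le k),\qquad w_l=\max\{\eps,\mu_l\}\ \ (k<l\le n),\qquad w_{l+n-1}=\eps w_l\ \ (l\ge2).
\]
We claim that
\begin{equation}\label{ratio}
\Bd_r\lesssim w_{l+h}/w_l\qquad\text{for all }l\ge2 .
\end{equation}
The ratio has period $n-1$, so we may take $l\le n$. There are four cases.
\begin{itemize}
\item If $l\le k$, the ratio is at least $w_{r+1}\ge\mu_{r+1}$. Use Proposition \ref{prop:win}(a).
\item If $l>k$ and $\mu_l<\eps$, the ratio is at least $w_{n+h}/\eps=w_{h+1}\ge w_{r+1}$. Use (a) again.
\item If $l>k$, $\mu_l\ge\eps$ and $l+h<n+k$, the ratio equals $\max\{\eps,\mu_{l+h}\}/\mu_l$. Use (b).
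\item If $l>k$, $\mu_l\ge\eps$ and $l+h\ge n+k$, the ratio is at least $\eps\mu_{l+h-n+1}/\mu_l$. Use (c).
\end{itemize}

Let $(p,q)$ be admissible with $p/q=\theta$. Admissibility says that $k+qh\ge2+p(n-1)$. Hence
\[
\prod_{j=0}^{q-1}\frac{w_{k+(j+1)h}}{w_{k+jh}}=w_{k+qh}\le w_{2+p(n-1)}=\eps^p .
\]
One of the factors is at most $\eps^\theta$, so \eqref{ratio} gives $\Bd_r\lesssim\eps^\theta$. Now let $\eps$ decrease to $\sigma_{k+1}$.

It remains to insert the factor $\|G\|_\infty^{1-\theta}$. Take $|u|=|Bu|=1$ and $x=-A^{-1}Bu$. Then $\|G\|_\infty\ge u^\top G(0)u=x^\top Rx\ge\kappa^{-2}$, which finishes the proof.
\end{proof}

\begin{remark}
By Theorem \ref{th:low}, the exponent $\theta$ cannot be increased for $\Bd_r$ or for $\E_r$, even if the constant may depend arbitrarily on $n$ and on an upper bound $\kappa_0>1$ for $\kappa$. The Gramians constructed above depend on $r$. They satisfy \eqref{H12}, but they need not diagonalize $H$ completely.
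\end{remark}

\subsection{Systems without strict damping}

The matrix $R$ is singular in many applications, including the mechanical example of \cite{BSF}. For such systems we bound the true error, with a constant that depends only on the orders. We truncate twice, each time using the Hamiltonian as one of the Gramians, as in \cite{F08,KS} and \cite[Prop.~2]{BSF}.

\begin{theorem}\label{th:gen}
Every asymptotically stable PH system satisfies, for $1\le k\le r<n$ and $\ell=n-r$,
\[
\E_r\le3\ell(\ell+2)\,\|G\|_\infty^{1-1/\nu}\,\sigma_{k+1}^{1/\nu}.
\]
If $r\le2k-2$, no bound of this form with a larger exponent holds for any constant depending only on $n,k,r$.
\end{theorem}
\begin{proof}
The last statement follows from Theorem \ref{th:low} and Lemma \ref{lem:ar}(ii). We prove the bound in two steps.

\emph{Step 1.} Suppose that $R>0$, $2R\ge BB^\top$, and $\sigma_{k+1}\le\tau^\nu$ with $0<\tau\le1$. We show that some $V$ with $r$ columns has an error of at most $\ell(\ell+2)\tau$. Under these hypotheses, $I$ satisfies both inequalities \eqref{lyap}, for the system and for each of its truncations.

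In this proof, let $\mu_1^2\ge\dots\ge\mu_n^2$ be the eigenvalues of $P_0$, and put $\mu_i=0$ for $i>n$. Let $j$ be the least positive integer with $\mu_{k+jh}\le\tau^j$. Since $k+\nu h>n$, we have $j\le\nu$.

First truncate to the $n'=\min\{n,k+jh-1\}\ge r$ dominant eigenvectors of $P_0$. By Lemma \ref{lem:bt} for the pair $(P_0,I)$, the error is at most $2(n-n')\tau^j$. If $j=1$, then $n'=r$ and we are done.

Otherwise put $l=k+(j-1)h$. Then $\mu_l>\tau^{j-1}$, and so $l\le n'$. The truncated system is asymptotically stable. The leading block of the Lyapunov equation shows that its standard controllability Gramian is exactly $\hat P=\diag(\mu_1^2,\dots,\mu_{n'}^2)$. Let $\hat Q$ be its standard observability Gramian. By (F2), its $(k+1)$-th Hankel singular value satisfies
\[
\hat\sigma\le(1+2(n-n'))\tau^j .
\]
Thus $\hat P^{1/2}\hat Q\hat P^{1/2}\le\hat\sigma^2I$ on an $(l-k)$-dimensional subspace of the first $l$ coordinates. On its image under $\hat P^{1/2}$ we have $\hat Q\le(\hat\sigma/\mu_l)^2I$. Since $l-k\ge n'-r$, the $n'-r$ smallest eigenvalues of $\hat Q$ are at most $(1+2(n-n'))^2\tau^2$.

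Discard the corresponding eigenvectors, using Lemma \ref{lem:bt} for the pair $(I,\hat Q)$. The two errors sum to at most
\[
2(n-n')\tau+2(n'-r)\big(1+2(n-n')\big)\tau\le(2\ell+\ell^2)\tau .
\]

\emph{Step 2.} For a general system, scale $B$ so that $\|G\|_\infty=1$, and take any $\tau\in(0,1]$ with $\tau^\nu\ge\sigma_{k+1}$. For $\xi>0$, put $A_\xi=A-\xi I-\frac12BB^\top$. Then
\[
(sI-A_\xi)^{-1}B=((s+\xi)I-A)^{-1}B\,\big(I+\tfrac12G(s+\xi)\big)^{-1}.
\]
The last factor is a contraction on the imaginary axis, because $G$ is positive real. The shift multiplies the impulse response by $e^{-\xi t}$. So the controllability Gramian of $(A_\xi,B,B^\top)$ is at most $P_0$. By duality, its observability Gramian is at most $Q_0$. Step 1 therefore applies and gives a matrix $V_\xi$.

Let $V$ be a limit point of $V_\xi$ as $\xi\to0$. Put
\[
\tilde G=G(I+\tfrac12G)^{-1},\qquad\tilde G_V=G_V(I+\tfrac12G_V)^{-1}.
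\]
Truncation commutes with the output feedback. Passing to the limit at each point with $\Re s>0$, we get $\|\tilde G-\tilde G_V\|_\infty\le e:=\ell(\ell+2)\tau$. Moreover,
\[
G-G_V=(I+\tfrac12G)(\tilde G-\tilde G_V)(I+\tfrac12G_V).
\]
Hence $d=\|G(s)-G_V(s)\|$ satisfies $d\le\frac32e(\frac32+\frac d2)$. If $e\le1/3$, this gives $d\le3e$. If $e>1/3$, the zero model has error $1<3e$. Letting $\tau$ decrease to $\sigma_{k+1}^{1/\nu}$ proves the bound.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Values of the exponent}

Lemma \ref{lem:ar} gives
\[
\theta(n,k,k)=\frac1{n-k+1},\qquad\theta(n,2,r)=\frac{r-1}{n-1}.
\]
In general the exponent depends on the arithmetic of the three orders. For $n=10$ and $k=3$, it takes the following values.
\[
\begin{array}{c|ccccccc}
r&3&4&5&6&7&8&9\\\hline
\theta&1/8&1/4&1/3&1/2&4/7&2/3&4/5
\end{array}
\]

\subsection{RLC circuit}

The constants in Theorem \ref{th:low} depend on $n$. The following variant has explicit constants, and its Hamiltonian is the physical energy of a circuit.

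Let $n\ge3$ and $d=n-2$. Put
\[
\zeta_l=\cos(l\pi/d),\qquad\lambda_l=6-\zeta_l\quad(l=0,\dots,d),\qquad z_0=\cosh(1/d).
\]
Let $\rho_l$ be the value at $z_0$ of the $l$-th Lagrange basis polynomial for the nodes $\zeta_0,\dots,\zeta_d$. Its sign is $(-1)^l$. Interpolating the Chebyshev polynomial $T_d$ therefore gives $\sum_l|\rho_l|=T_d(z_0)=\cosh1<2$.

A current source $u$ drives the parallel connection of the following elements, and $y$ is the port voltage:
\begin{itemize}
\item a unit capacitor and a conductance $6-\sum_{l\text{ odd}}|\rho_l|/\lambda_l>0$;
\item for each even $l$, an inductance $1/\rho_l$ in series with a resistance $\lambda_l/\rho_l$;
\item for each odd $l$, a capacitance $|\rho_l|/\lambda_l^2$ in series with a resistance $\lambda_l/|\rho_l|$.
\end{itemize}
Take the states $\sqrt C\,v_C$ for the capacitors and $\sqrt L\,i_L$ for the inductors. The circuit is then exactly \eqref{real}, with $a=6$ and $K(z)=\sum_l\rho_l/(z-\zeta_l)$. We have $\|A_0\|<2.5$, so $\kappa<3$.

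Let $K_*(z)=1/(z-z_0)$. Then $G_*=1/(z+K_*)$ is the impedance of a circuit of the same kind with one capacitor and one inductor. With $\varphi(z)=\prod_l(z-\zeta_l)$, the Lagrange remainder is
\[
K_*(z)-K(z)=\frac{\varphi(z_0)}{(z-z_0)\varphi(z)},\qquad\varphi(z_0)=2^{1-d}\sinh(1/d)\sinh1\le3\cdot2^{-d}.
\]
For $\Re z\ge6$ we have $|\varphi(z)|\ge5^{d+1}$, $|z-z_0|\ge4$ and $|G|,|G_*|\le1/5$. Hence
\begin{equation}\label{ex1}
\sigma_3\le\|G-G_*\|_\infty\le10^{-n}.
\end{equation}

Now apply Lemma \ref{lem:zero} with $r=2$, $\pi_*=z-z_0$ and $\chi_*=z(z-z_0)+1$. If $g<1/2$, then $|G_*(0)-G_V(0)|\ge0.16-1/7>0.01$. If $g\ge1/2$, we use
\[
|\pi_V(z_0)|\ge z_0-1\ge\frac1{2d^2},\qquad\chi_*(z_0)=1 .
\]
The denominator in \eqref{zb} is at most $13.5^2\cdot111$. In both cases $\|G_*-G_V\|_\infty\ge10^{-5}d^{-2}$, so
\begin{equation}\label{ex2}
\E_2\ge\frac{10^{-5}}{(n-2)^2}-10^{-n}.
\end{equation}

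For $n=20$, a second-order RLC circuit reproduces the impedance to within $10^{-20}$. Yet every Hamiltonian-preserving truncation to order two has an error above $3\times10^{-8}$. By \eqref{ex1} and \eqref{ex2}, no estimate $\E_2\le n^{c}\sigma_3^{\gamma}$ with fixed $c,\gamma>0$ holds for all these circuits.

\section{Concluding remarks}\label{sec:cr}

For strictly damped PH systems and $2\le k\le r<n$, the best error bound available from the problem posed in \cite{BSF} has the worst-case exponent $\theta(n,k,r)$. Generalized Gramians attain it. Neither extended Gramians nor any other Hamiltonian-preserving truncation can exceed it.

The lower bound concerns a prescribed Hamiltonian. It does not apply to methods that first replace the storage function, such as those of \cite{BMS,BU}. We have not optimized the power of $n\kappa$ in Theorem \ref{th:up}. Without a bound on $\kappa$, our upper bound concerns $\E_r$ and not $\Bd_r$. In that setting, for $k\ge2$ and $r>2k-2$, we have only located the best exponent between $1/\nu$ and $\theta<2/\nu$.

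\end{document}
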